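# On Selecting Random Features From Empirical Determinants: Optimal Feature Counts and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling random features by leverage scores can greatly shrink a kernel model. The known guarantees ask for the degrees of freedom $\deg_\lambda$ times a logarithm, and most of them assume scores that cannot be computed. We give a sampler that sees only a finite pool of features and finitely many unlabeled inputs. With $4\deg_{1/N}$ features, it has expected excess risk $O(1/\sqrt N)$ for every Lipschitz loss. No logarithm appears in the risk, the number of features, the pool size, or the number of unlabeled inputs. If the features must be drawn i.i.d., the right count is the information gain $\log\det(I+\Sigma/\lambda)$, and scores taken from a matrix logarithm attain it. For every eigenvalue decay, we prove worst-case lower bounds that match the first count up to a constant factor, and the second up to a constant factor and an additive logarithm.

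## I. Introduction

Kernel methods learn nonlinear input-output relations with strong guarantees, but the size of the fitted model grows with the number $N$ of training samples. Random features [1] replace the kernel by $M$ sampled basis functions. The question is how small $M$ can be while the excess risk stays of order $1/\sqrt N$.

Bach [2] showed that $M\ge5\deg_\lambda\log(16\deg_\lambda/\delta)$ suffices, with $\lambda=1/N$ and failure probability $\delta$, when features are drawn from their leverage scores. These scores depend on the unknown input distribution. Shahrampour and Kolouri [3] therefore analyzed Empirical Leverage Score Sampling (ELSS), which scores a pool of $M_0$ features on $N_0$ inputs. They take $M_0=o(N)$, $N_0$ of order $\Delta^{-2}M_0$ up to logarithms, and $M\ge 5\deg_\lambda\log(16N\deg_\lambda)$, with $\deg_\lambda$ computed for the kernel of the pool. Their bound on the expected excess risk is

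$$
O\Big(\frac1{\sqrt N}\Big)+O\Big(\sqrt{\mathbb E\,\mathrm{var}\,\widehat k_{M_0}(x,x')}\Big)+O\Big(\sqrt{\frac\Delta N\,\mathbb E\frac1{\sigma_{M_0}(\mathbf G)}}\Big). \tag{1}
$$

Here $\widehat k_{M_0}$ is the kernel of the pool, and $\sigma_{M_0}(\mathbf G)$ is the smallest eigenvalue of the pool's normalized population Gram matrix. For a fixed nondegenerate feature map, the second term has order $M_0^{-1/2}$, so (1) does not reach $N^{-1/2}$. The third term blows up when the pool is nearly linearly dependent. Later analyses, reviewed in Section IV, retain a logarithm in $M$.

This paper determines the number of features needed when they are selected without labels.

- A determinantal sampler with the same inputs as ELSS attains $O(1/\sqrt N)$ with $4\deg_\lambda$ features (Theorem 1). It also attains minimax rates for the quadratic loss (Theorem 2).
- An i.i.d. sampler has the same guarantees with $16\log\det(I+\Sigma/\lambda)$ features. Under polynomial eigenvalue decay, this is again $O(\deg_\lambda)$.
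- Both counts are optimal in the worst case, and leverage score sampling cannot avoid its logarithm (Theorem 3).
- For ELSS itself, a bound of order $N^{-1/2}+M_0^{-1/2}$ holds, with no eigenvalue term and no requirement that $M_0=o(N)$ (Theorem 4).

## II. Problem Formulation

**Preliminaries:** We write $[n]=\{1,\dots,n\}$. For a positive semi-definite trace-class operator $C$, the eigenvalues are $\sigma_1(C)\ge\sigma_2(C)\ge\cdots$, and $e_j(C)$ is their $j$-th elementary symmetric polynomial. $A_U$ is the principal submatrix of $A$ indexed by $U$. For functions, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of $L^1(p)$ and $L^2(p)$, where $p$ is the input distribution. All Hilbert spaces are separable, and logarithms are natural.

### A. Supervised Learning

We observe i.i.d. pairs $(x_n,y_n)_{n\le N}$. For a loss $L\ge0$, the risk and the empirical risk are

$$R(f)=\mathbb E\,L(f(x),y),\qquad \widehat R(f)=\frac1N\sum_{n=1}^NL(f(x_n),y_n).$$

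Feature selection uses $N_0$ further i.i.d. inputs $\tilde x_n\sim p$, independent of the training set. If there are no spare inputs, they can be held out from the training set.

### B. Kernels and Random Features

Let $\tau$ be a probability measure on $\Omega$, and let $k(x,x')=\int\phi(x,\omega)\phi(x',\omega)\,d\tau(\omega)$. The RKHS $\mathcal H$ of $k$ consists of the functions

$$f=\int a(\omega)\phi(\cdot,\omega)\,d\tau(\omega),\qquad a\in L^2(\tau), \tag{2}$$

and $\|f\|_{\mathcal H}$ is the least $\|a\|_{L^2(\tau)}$ among such representations [2]. The integral operator of $k$ on $L^2(p)$ is $\Sigma=\int\phi(\cdot,\omega)\otimes\phi(\cdot,\omega)\,d\tau(\omega)$.

Given features $\omega_1,\dots,\omega_M$, put $\boldsymbol\phi(x)=M^{-1/2}(\phi(x,\omega_m))_{m\le M}$ and $f_\theta=\theta^\top\boldsymbol\phi$. We train by

$$\widehat f=f_{\widehat\theta},\qquad \widehat\theta\in\arg\min_{\theta\in\mathbb R^M}\ \widehat R(f_\theta)+\mu\|\theta\|^2. \tag{3}$$

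### C. Leverage Scores and Data-Dependent Sampling

The leverage distribution has density proportional to $\langle\phi(\cdot,\omega),(\Sigma+\lambda I)^{-1}\phi(\cdot,\omega)\rangle$ with respect to $\tau$. ELSS imitates it on a pool $\tilde\omega_1,\dots,\tilde\omega_{M_0}$, drawn i.i.d. from $\tau$ independently of the data. Define

$$[\Phi]_{in}=\frac{\phi(\tilde x_n,\tilde\omega_i)}{\sqrt{M_0N_0}},\qquad A=\frac{\Phi\Phi^\top}{\lambda},\qquad Q=A(I+A)^{-1}. \tag{4}$$

ELSS draws $M$ pool indices i.i.d. with probabilities $Q_{ii}/\mathrm{Tr}\,Q$.

### D. Sampling Based on Empirical Determinants

Both of our samplers use the same matrix $A$. Let $c_j=M(M-1)\cdots(M-j+1)/M^j$, so that $c_0=1$ and $c_{j+1}=c_j(1-j/M)$.

> **Algorithm 1: Empirical Determinantal Sampling**
>
> **Input:** the matrix $A$ in (4) and an integer $M$.
>
> 1. Draw $j\in\{0,\dots,M\}$ with probability proportional to $c_je_j(A)$.
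> 2. Draw a set $U\subseteq[M_0]$ of size $j$ with probability proportional to $\det A_U$.
> 3. Append $M-j$ i.i.d. uniform indices from $[M_0]$, and shuffle the list.
>
> **Output:** the $M$ pool features with these indices.

> **Algorithm 2: Empirical Logarithmic Score Sampling**
>
> **Input:** the matrix $A$ in (4) and an integer $M$.
>
> 1. Compute $\ell_i=[\log(I+A)]_{ii}$, using the matrix logarithm, and $\widehat\Gamma=\sum_i\ell_i$.
> 2. Set $\widehat q_i=\frac1{2M_0}+\frac{\ell_i}{2\widehat\Gamma}$. If $\widehat\Gamma=0$, read $\ell_i/\widehat\Gamma$ as $1/M_0$.
>
> **Output:** $M$ pool features drawn i.i.d. from $\widehat q$.

**Remark 1 (Cost).** Given an eigendecomposition of $A$, step 2 of Algorithm 1 is standard fixed-size determinantal sampling [12]. Both algorithms therefore have the $O(N_0M_0^2+M_0^3)$ preprocessing cost of ELSS. Neither uses importance weights in training.

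**Remark 2 (The logarithmic score).** We have $\log(I+A)=\int_0^1tA(I+tA)^{-1}\,dt/t$. Thus $\ell_i$ accumulates the leverage scores of feature $i$ over all regularization levels above $\lambda$. Directions that are costly to miss get more weight than directions near the threshold.

## III. Theoretical Guarantees

**Assumption 1.** The loss $L$ is $G$-Lipschitz in its first argument, and $\mathbb E\,L(0,y)<\infty$.

**Assumption 2.** The feature map is measurable and $|\phi(x,\omega)|\le1$ for all $x,\omega$.

Apart from measurability and integrability, these are the assumptions of [3]. The loss need not be convex.

**Definition 1.** The degrees of freedom [2] and the information gain (cf. [22]) are

$$\deg_\lambda=\sum_i\frac{\sigma_i(\Sigma)}{\sigma_i(\Sigma)+\lambda},\qquad \Gamma_\lambda=\sum_i\log\Big(1+\frac{\sigma_i(\Sigma)}\lambda\Big).$$

Since $\sigma_1(\Sigma)\le1$, a termwise comparison gives $\deg_\lambda\le\Gamma_\lambda\le(1+\log(1+1/\lambda))\deg_\lambda$.

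**Theorem 1.** *Let Assumptions 1–2 hold, and let $B,\lambda>0$. Suppose that*

$$M_0\ge\frac1\lambda,\qquad N_0\ge\min\Big\{\frac1\lambda,\frac M{\sqrt\lambda}\Big\}.$$

*Select the features by Algorithm 1 with $M\ge4\deg_\lambda$, or by Algorithm 2 with $M\ge16\,\Gamma_\lambda$. Then the estimator (3) with $\mu=G/(4B\sqrt N)$ satisfies*

$$\mathbb E\,R(\widehat f)-\inf_{\|f\|_{\mathcal H}\le B}R(f)\le GB\Big(\frac7{\sqrt N}+13\sqrt\lambda\Big).$$

*The expectation is over the data, the pool and the selection. For $\lambda=1/N$, the bound is $20GB/\sqrt N$.*

**Interpretation:** Enlarging the pool never worsens this bound, so the trade-off between the last two terms of (1) disappears. The number of unlabeled inputs is no longer tied to the pool size and can be much smaller than it. The comparison class is also larger: the functions $\sum_n\gamma_nk(x_n,\cdot)$ with $\|\gamma\|^2\le F/N$ used in [3] all lie in the ball of radius $B=\sqrt F$.

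The same features give fast rates in regression, where the target need not lie in $\mathcal H$.

**Theorem 2.** *Let Assumption 2 hold. Suppose that $f^*(x)=\mathbb E[y|x]$ is in $L^2(p)$ and that $\mathrm{var}(y|x)\le\varsigma^2$. Let $N,N_0,M_0\ge1/\lambda$, and select features as in Theorem 1. Then (3) with the quadratic loss and $\mu=\lambda$ satisfies*

$$\mathbb E\|\widehat f-f^*\|_2^2\le\inf_{f\in\mathcal H}\big\{8\|f-f^*\|_2^2+216\lambda\|f\|_{\mathcal H}^2\big\}+\frac{2\varsigma^2M}N.$$

**Example 1.** Suppose $\sigma_i(\Sigma)=\Theta(i^{-\alpha})$ with $\alpha>1$. Then $\deg_\lambda$ and $\Gamma_\lambda$ are both $\Theta(\lambda^{-1/\alpha})$. For Lipschitz losses, either algorithm attains $O(N^{-1/2})$ with $O(N^{1/\alpha})$ features, whereas [2] requires order $N^{1/\alpha}\log N$ even with exact scores. For the quadratic loss and $f^*\in\mathcal H$, the choice $\lambda=N^{-\alpha/(\alpha+1)}$ gives the minimax rate $N^{-\alpha/(\alpha+1)}$ [23] with $O(N^{1/(\alpha+1)})$ features.

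If instead $\sigma_i(\Sigma)=\Theta(e^{-i})$, Algorithm 1 attains $O(N^{-1/2})$ with $O(\log N)$ features. The condition of [2] asks for order $\log N\log\log N$ at constant confidence, and $\log^2N$ in expectation.

Next, we show that these feature counts cannot be improved in general.

**Theorem 3.** *Let $t_1\ge t_2\ge\dots\ge0$ sum to one. There is a model $(p,\tau,\phi)$ satisfying Assumption 2, with $t_i/4\le\sigma_i(\Sigma)\le t_{i-1}/4$ for $i\ge2$, in which the following holds for every $\lambda>0$.*

*Consider a procedure that selects $M\ge1$ features without using labels and then outputs any function in their span. Suppose its expected excess risk under the absolute loss is at most $\sqrt\lambda/8$ whenever $y=f(x)$ with $\|f\|_{\mathcal H}\le1$. Then:*

1. *$M\ge\frac13\deg_\lambda$.*
2. *If the features are i.i.d. draws from a distribution, which may itself be random, then $M\ge\frac14\big(\Gamma_\lambda-2\log(1+1/\lambda)\big)$.*
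3. *If the features come from a pool of $M_0$ i.i.d. draws from $\tau$, then $M_0\ge3/(4t_i)$ for every $t_i>\lambda$.*
4. *Suppose $t_1>\lambda$ and the features are drawn from the leverage distribution or by ELSS, with any regularization parameter. If the normalizer (the degrees of freedom or $\mathrm{Tr}\,Q$, respectively) is at least $d_*\ge2$ with probability at least $1/2$, then $M\ge\frac13d_*\log(t_1/\lambda)$.*

Rescaling $\lambda$ by a constant changes $\deg_\lambda$ and $\Gamma_\lambda$ by at most a constant factor. Parts 1 and 2 therefore match the two counts of Theorem 1, apart from the additive logarithm in part 2. Part 3 matches the pool size whenever some $t_i>\lambda$ has order $\lambda$. Part 4 explains why the sampler has to change.

If one keeps ELSS, its guarantee can still be strengthened.

**Theorem 4.** *Let Assumptions 1–2 hold. Let $N_0\ge120M_0\log(2M_0)$ and $M\ge128\,\mathrm{Tr}[Q]\log(2M_0)$, where $M$ may depend on $Q$. Draw $i_1,\dots,i_M$ i.i.d. from $\widehat q_i=Q_{ii}/\mathrm{Tr}\,Q$ (uniformly if $Q=0$). In (3), use $\mu=G/(4B\sqrt N)$ and the weighted features $\boldsymbol\phi(x)=\big(\phi(x,\tilde\omega_{i_m})/\sqrt{MM_0\widehat q_{i_m}}\big)_m$. Then*

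$$\mathbb E\,R(\widehat f)-\inf_{\|f\|_{\mathcal H}\le B}R(f)\le GB\Big(\frac5{\sqrt N}+4\sqrt{\max\{\lambda,1/M_0\}}\Big).$$

All proofs are in the Appendix. Theorems 1 and 2 use no matrix concentration and rest on two observations. First, one more unlabeled input changes the law of Algorithm 1 by an explicit likelihood ratio, which contains the leave-one-out factor of ridge regression. This converts in-sample error into out-of-sample error (Lemma 4). Second, a determinantal sample can be coupled inside an independent sample with intensities $\ell_i$ (Lemma 5). This transfers the guarantee to Algorithm 2.

**Remark 3.** Like (1), our bounds hold in expectation. The approximation result of [2] holds with high probability and simultaneously over the unit ball, which we do not claim. We also penalize $\|\theta\|$, where [2], [3] constrain it.

## IV. Related Literature

**Random features:** Rudi and Rosasco [4] obtained optimal rates for ridge regression, with a logarithm in the feature count. Lanthaler and Nelsen [5] removed the logarithm for plain Monte Carlo sampling, in bounds that do not exploit eigenvalue decay.

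**Data-dependent random features:** Sampling from population leverage scores is analyzed in [2], [4], [6]. Avron et al. [7] and Li et al. [8] use scores defined through the kernel matrix and need order $\deg_\lambda\log\deg_\lambda$ features. The paper [8] also studies a finite-pool approximation. Wang and Feng [9] treat quantile and other Lipschitz losses. Wang [10] treats misspecified targets and heavy-tailed noise, with feature budgets that agree with the earlier ones up to logarithms. Several of these papers cover smoothness and noise regimes that we do not consider. To our knowledge, none gives an out-of-sample guarantee with $O(\deg_\lambda)$ features.

**Determinantal sampling:** The closest work to Algorithm 1 is the regularized determinantal process of Dereziński [13] and of Dereziński, Liang and Mahoney [14]. Algorithm 1 is a fixed-size version of it, in the manner of volume-rescaled sampling [15]. For a fixed matrix, [14] already bounds the expected regularized inverse and finds good subsets of size four times the effective dimension. Our Lemma 3 is a variant of that bound, proved with an inequality of Guruswami and Sinop [16]. Spectral sparsification [17] also gives in-sample guarantees of linear size. Belhadji, Bardenet and Chainais [18] use determinantal nodes for kernel quadrature when the operator is known. What we add is the passage from finitely many inputs to the unknown distribution, with control of the coefficient norm. This builds on the leave-one-out analysis of ridge regression, as presented by Mourtada and Rosasco [19].

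**Stochastic domination:** Lyons and Steif [20] and Launay, Galerne and Desolneux [21] dominate a determinantal process by a product measure by revealing its points one at a time. This is the first step of Lemma 5. In the stationary case, the resulting intensity is the one in [20], and Lyons and Thom [24] conjectured the analogous bound on general groups. We are not aware of an earlier statement for arbitrary matrices.

## V. Concluding Remarks

In the worst case, label-free selection needs order $\deg_\lambda$ features, and i.i.d. selection needs order $\Gamma_\lambda$ up to an additive logarithm. Both counts are attainable from finite data. We have not shown that the condition on $N_0$ is optimal. The saving is in model size, hence in training and prediction, and we do not speed up the preprocessing. This study is theoretical and reports no experiments.

## VI. Appendix

### A. Estimation error

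We use the contraction inequality with an offset [25]. Let $\varepsilon_n$ be independent uniform signs, and suppose $|g_n(\theta)-g_n(\theta')|\le|h_n(\theta)-h_n(\theta')|$ for all $n,\theta,\theta'$. Then for any function $c$,

$$\mathbb E\sup_\theta\Big[c(\theta)+\sum_n\varepsilon_ng_n(\theta)\Big]\le\mathbb E\sup_\theta\Big[c(\theta)+\sum_n\varepsilon_nh_n(\theta)\Big].$$

**Lemma 1.** *Let Assumption 1 hold, and let the pair $(\boldsymbol\phi,\theta)$ be independent of the training set. Then*

$$\mathbb E\,R(\widehat f)\le\mathbb E\,R(f_\theta)+\mu\,\mathbb E\|\theta\|^2+\frac{G^2\,\mathbb E\|\boldsymbol\phi(x)\|^2}{\mu N}.$$

*Proof.* Condition on $(\boldsymbol\phi,\theta)$. By (3),

$$R(\widehat f)\le\widehat R(f_\theta)+\mu\|\theta\|^2+\sup_w\big[R(f_w)-\widehat R(f_w)-\mu\|w\|^2\big].$$

By symmetrization and contraction, the expected supremum is at most

$$\mathbb E\sup_w\Big[\frac{2G}N\sum_n\varepsilon_nw^\top\boldsymbol\phi(x_n)-\mu\|w\|^2\Big]=\frac{G^2}{\mu N^2}\,\mathbb E\Big\|\sum_n\varepsilon_n\boldsymbol\phi(x_n)\Big\|^2.$$

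The last expectation equals $N\,\mathbb E\|\boldsymbol\phi(x)\|^2$. ∎

### B. The in-sample error of selecting $M$ features out of $M_0$

The first identity is classical (see [15]).

**Lemma 2.** *Let $u_1,\dots,u_M$ be i.i.d. bounded vectors in a Hilbert space. Put $C=\mathbb E\,u_1\otimes u_1$ and $X=\frac1M\sum_mu_m\otimes u_m$. Then*

$$\mathbb E\det(I+X)=\sum_jc_je_j(C)\le\det(I+C).$$

*Proof.* In an orthonormal basis, $\det(I+X)=\sum_F\det X_F$, where $F$ ranges over finite sets of coordinates. Let $|F|=j$. By Cauchy–Binet, $M^j\det X_F$ is a sum of $\binom Mj$ squared determinants of $j\times j$ matrices with i.i.d. columns. Expanding over permutations shows that each has mean $j!\det C_F$. Summing over $F$ gives the identity, and $c_j\le1$ gives the inequality. ∎

**Lemma 3.** *In Lemma 2, let the space be finite-dimensional. Let $0\le r<M$ be an integer and $t\ge\sum_{i>r}\sigma_i(C)$. Then*

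$$\frac{\mathbb E\big[\det(I+X)\,(I+X)^{-1}\big]}{\mathbb E\det(I+X)}\preceq\Big(I+\frac{M-r}{M+t}\,C\Big)^{-1}.$$

*Proof.* Work in an eigenbasis of $C$. Write $\kappa_i=\sigma_i(C)$, and let $e_j^{(i)}$ be the $j$-th elementary symmetric polynomial of the eigenvalues with $\kappa_i$ left out.

Take a unit vector $w$ and put $\Pi=I-ww^\top$. For any $Y\succeq0$, the cofactor formula gives

$$\det(I+Y)\,w^\top(I+Y)^{-1}w=\det(I+\Pi Y\Pi).$$

Taking $Y=sC$ and comparing powers of $s$ gives $e_j(\Pi C\Pi)=\sum_iw_i^2e_j^{(i)}$. Now take $Y=X$ and apply Lemma 2 to the vectors $\Pi u_m$. This shows that the left side of the claim is diagonal, with entries $Z_i/Z$, where

$$Z_i=\sum_jc_je_j^{(i)},\qquad Z=\sum_jc_je_j(C).$$

Fix $i$, and define the probability vector $\pi_j=c_je_j^{(i)}/Z_i$ on $\{0,\dots,M\}$. Since $e_j(C)=e_j^{(i)}+\kappa_ie_{j-1}^{(i)}$,

$$Z/Z_i=1+\kappa_i\delta,\qquad \delta=\sum_j\pi_j(1-j/M).$$

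Every set of $j+1$ indices contains at least $j+1-r$ indices larger than $r$. Hence $(j+1-r)e_{j+1}^{(i)}\le t\,e_j^{(i)}$, which is the inequality of [16]. Multiplying by $c_{j+1}/Z_i$ gives

$$(j+1-r)\pi_{j+1}\le t(1-j/M)\pi_j.$$

Sum over $j\ge0$ and add the nonpositive term $-r\pi_0$ on the left. The result is $M(1-\delta)-r\le t\delta$, that is, $\delta\ge(M-r)/(M+t)$. ∎

We will repeatedly use the following ridge identity and inequality, valid for a linear map $V$ and $\eta>0$:

$$\min_\theta\ \|y-V\theta\|^2+\eta\|\theta\|^2=\eta\langle y,(VV^*+\eta I)^{-1}y\rangle,\qquad V^*(VV^*+\eta I)^{-1}V\preceq I. \tag{5}$$

### C. The error of drawing the pool from $\tau$

Fix $f$ as in (2) with $\|a\|_{L^2(\tau)}\le B$. Write $\phi_i=\phi(\cdot,\tilde\omega_i)$ and

$$f_0=\frac1{M_0}\sum_ia(\tilde\omega_i)\phi_i,\qquad b^2=\frac1{M_0}\sum_ia(\tilde\omega_i)^2.$$

For each $x$, $f_0(x)$ is an average of i.i.d. variables with mean $f(x)$ and second moment at most $B^2$. Together with Cauchy–Schwarz, this gives

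$$\mathbb E\|f-f_0\|_2^2\le B^2/M_0,\qquad \mathbb E\,b^2\le B^2,\qquad |f_0(x)|\le b. \tag{6}$$

### D. The error of using finitely many inputs $N_0$

**Lemma 4.** *Let Assumption 2 hold, and run Algorithm 1 with $M_0\ge1/\lambda$ and $M\ge4\deg_\lambda$. There is a vector $\theta$, determined by $f_0$, the unlabeled inputs and the selected features, such that $\mathbb E\|\theta\|^2\le3B^2$ and*

- *$\mathbb E\|f_0-f_\theta\|_2^2\le12\lambda B^2$ if $N_0\ge1/\lambda$;*
- *$\mathbb E\|f_0-f_\theta\|_1\le2\sqrt3\,B\,(\sqrt\lambda+2M/N_0)$ for every $N_0\ge1$.*

*Proof.* Fix $\gamma=\lambda N_0$ throughout.

*Step 1: the law of the sample.* For a list $D$ of inputs and a tuple $S=(i_1,\dots,i_M)\in[M_0]^M$, define

$$v_i=(\phi_i(x))_{x\in D},\qquad K_D=\frac1{M_0}\sum_iv_iv_i^\top,\qquad K_{D,S}=\frac1M\sum_mv_{i_m}v_{i_m}^\top.$$

Let $P_D$ be the distribution on tuples with $P_D(S)\propto\det(I+K_{D,S}/\gamma)$, and let $\mathbb E_D$ denote expectation over $S\sim P_D$.

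When $D$ is the unlabeled sample, $P_D$ is the law of Algorithm 1. To see this, expand in principal minors:

$$\det(I+K_{D,S}/\gamma)=\sum_{J\subseteq[M]}(M_0/M)^{|J|}\det[A_{i_mi_{m'}}]_{m,m'\in J}.$$

Terms with a repeated index vanish. The probability that the algorithm outputs $S$, with $U$ occupying a given set $J$ of $j$ positions, is proportional to

$$\frac{c_j\det A_U}{M(M-1)\cdots(M-j+1)}\,M_0^{-(M-j)}=M_0^{-M}(M_0/M)^j\det A_U.$$

Summing over $J$ proves the claim.

*Step 2: the in-sample error.* Let $\boldsymbol\phi_S$ be the feature vector given by $S$. Let $\theta_{D,S}$ be the minimizer in

$$\mathcal J_D(S)=\min_\theta\ \sum_{x\in D}\big(f_0(x)-\theta^\top\boldsymbol\phi_S(x)\big)^2+\gamma\|\theta\|^2.$$

Let $r$ be the number of eigenvalues of $\Sigma$ above $\lambda$, and let $T=\sum_{i>r}\sigma_i(\Sigma)$. Since $\min\{1,\sigma/\lambda\}\le2\sigma/(\sigma+\lambda)$,

$$r+T/\lambda\le2\deg_\lambda\le M/2. \tag{7}$$

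Let $\psi(\cdot,\omega)$ be $\phi(\cdot,\omega)$ minus its projection onto the top $r$ eigenfunctions of $\Sigma$. Then $\|\psi(\cdot,\omega)\|_2\le1$ and $\int\|\psi(\cdot,\omega)\|_2^2\,d\tau=T$. The matrix $[(\phi-\psi)(x,\tilde\omega_i)]_{x,i}$ has rank at most $r$, so by the Eckart–Young theorem,

$$\sum_{i>r}\sigma_i(K_D)\le W_D:=\frac1{M_0}\sum_i\sum_{x\in D}\psi(x,\tilde\omega_i)^2.$$

Put $y=(f_0(x))_{x\in D}$. By (5), $\mathcal J_D(S)=y^\top(I+K_{D,S}/\gamma)^{-1}y$. Also $y=V\beta$, where $VV^\top=K_D$ and $\|\beta\|=b$. Apply Lemma 3 with $u_m=v_{i_m}/\sqrt\gamma$ for uniform $i_m$, and with $t=W_D/\gamma$. The inequality in (5) then gives

$$\mathbb E_D\,\mathcal J_D(S)\le\Lambda_D:=b^2\,\frac{M\gamma+W_D}{M-r}. \tag{8}$$

Now let $D$ consist of $|D|\ge N_0$ i.i.d. inputs. Separating the off-diagonal and diagonal terms in the double sum over the pool gives $\mathbb E[b^2W_D]\le|D|B^2(T+1/M_0)$. Using $1/M_0\le\lambda$, (7) and $M-r\ge1$, we obtain

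$$\mathbb E\,\Lambda_D\le|D|\lambda B^2\,\frac{M+T/\lambda+1}{M-r}\le3|D|\lambda B^2. \tag{9}$$

From here on, $D$ is the unlabeled sample and $\theta=\theta_{D,S}$. By (8) and (9), $\mathbb E\|\theta\|^2\le\mathbb E\Lambda_D/\gamma\le3B^2$.

*Step 3: adding a test point.* Let $x\sim p$ be a fresh input, and let $D^+$ be $D$ with $x$ appended. Put $H_D=\gamma I+\sum_{x'\in D}\boldsymbol\phi_S(x')\boldsymbol\phi_S(x')^\top$ and

$$h=\boldsymbol\phi_S(x)^\top H_D^{-1}\boldsymbol\phi_S(x)\le1/\gamma.$$

Define the residuals at $x$ before and after it is added:

$$\xi=f_0(x)-\theta_{D,S}^\top\boldsymbol\phi_S(x),\qquad \xi^+=f_0(x)-\theta_{D^+,S}^\top\boldsymbol\phi_S(x).$$

The Sherman–Morrison formula gives

$$\xi=(1+h)\,\xi^+,\qquad \frac h{1+h}=\boldsymbol\phi_S(x)^\top H_{D^+}^{-1}\boldsymbol\phi_S(x). \tag{10}$$

Moreover, $P_D(S)\propto\det H_D$ and $\det H_{D^+}=(1+h)\det H_D$. Hence

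$$P_D(S)=\frac\rho{1+h}\,P_{D^+}(S),\qquad \rho:=\mathbb E_D(1+h). \tag{11}$$

Combining (10) and (11), we get

$$\mathbb E_D\,\xi^2=\rho\,\mathbb E_{D^+}\big[(1+h)(\xi^+)^2\big],\qquad \mathbb E_D|\xi|=\rho\,\mathbb E_{D^+}|\xi^+|,\qquad 1-\frac1\rho=\mathbb E_{D^+}\frac h{1+h}. \tag{12}$$

The law $P_{D^+}$ and the vector $\theta_{D^+,S}$ are symmetric in the $N_0+1$ i.i.d. points of $D^+$. The squared residuals at these points sum to at most $\mathcal J_{D^+}(S)$. So (8) and (9), applied to $D^+$, give

$$\mathbb E\,\mathbb E_{D^+}(\xi^+)^2\le\frac{\mathbb E\,\Lambda_{D^+}}{N_0+1}\le3\lambda B^2. \tag{13}$$

If $N_0\ge1/\lambda$, then $\gamma\ge1$, so $1+h\le2$ and $\rho\le2$. The first claim follows from (12) and (13).

*Step 4: arbitrary $N_0$.* If $\rho\le2$, then $\mathbb E_D|\xi|\le2\,\mathbb E_{D^+}|\xi^+|$ by (12). If $\rho>2$, then $1\le2(1-1/\rho)$, and by (8),

$$\mathbb E_D|\xi|\le b+\mathbb E_D\|\theta\|\le2\sqrt{\Lambda_{D^+}/\gamma}.$$

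Here we used $\gamma b^2\le\Lambda_D\le\Lambda_{D^+}$. In both cases,

$$\mathbb E_D|\xi|\le2\,\mathbb E_{D^+}|\xi^+|+4\sqrt{\Lambda_{D^+}/\gamma}\ \,\mathbb E_{D^+}\frac h{1+h}.$$

By (13), the first term has mean at most $2\sqrt{3\lambda}\,B$. For the second, $\Lambda_{D^+}$ is symmetric in the points of $D^+$, and $\sum_{x'\in D^+}\boldsymbol\phi_S(x')^\top H_{D^+}^{-1}\boldsymbol\phi_S(x')\le M$. By (10), symmetry and (9), its mean is at most

$$\frac{4M}{N_0+1}\sqrt{\frac{3(N_0+1)B^2}{N_0}}\le\frac{4\sqrt3\,BM}{N_0}.\qquad∎$$

### E. From determinantal to independent sampling

**Lemma 5.** *Let $A\succeq0$ be a finite matrix, and let $U'$ be a random set with $\mathbb P(U'=F)=\det A_F/\det(I+A)$. Let the set $V$ contain each $i$ independently with probability $1-e^{-\ell_i}$, where $\ell_i=[\log(I+A)]_{ii}$. Then there is a coupling in which $U'\subseteq V$.*

*Proof.* First take any vectors $b_1,\dots,b_J$. Draw $Y\subseteq[J]$ with probability proportional to the Gram determinant of $(b_j)_{j\in Y}$. Put

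$$C_j=\sum_{l\le j}b_lb_l^\top,\qquad h_j=b_j^\top(I+C_{j-1})^{-1}b_j.$$

Reveal membership in $Y$ in the order $J,J-1,\dots,1$. Condition on $Y\cap\{j+1,\dots,J\}$, and let $\Pi$ project onto the orthogonal complement of the vectors selected so far. Gram determinants factor as base times height, so $Y\cap[j]$ has the same kind of law for the vectors $\Pi b_1,\dots,\Pi b_j$. The conditional probability that $j\notin Y$ is therefore

$$\frac{\det(I+\Pi C_{j-1}\Pi)}{\det(I+\Pi C_j\Pi)}=\frac1{1+h'},\qquad h'=\max_{w\in\mathrm{range}\,\Pi}\big[2w^\top b_j-w^\top(I+C_{j-1})w\big]\le h_j.$$

Thus $j\in Y$ has conditional probability at most $1-e^{-h_j}$, whatever has been revealed. Generating the decisions from independent uniform variables places $Y$ inside a set that contains each $j$ independently with probability $1-e^{-h_j}$.

Now write $A$ as the Gram matrix of vectors $a_1,\dots,a_n$, and put $C=\sum_ia_ia_i^\top$. Apply the above to the list $a_1/\sqrt R,\dots,a_n/\sqrt R$, repeated in $R$ rounds. Two copies of one vector are never both selected. Each $F\subseteq[n]$ has $R^{|F|}$ choices of copies, each with Gram determinant $R^{-|F|}\det A_F$. So the set of indices represented in $Y$ has the law of $U'$.

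For a copy preceded by $s$ complete rounds, $C_{j-1}\succeq(s/R)C$. Hence $U'$ can be coupled inside a set that contains each $i$ independently with probability $1-\exp(-\ell_i^{(R)})$, where

$$\ell_i^{(R)}=\frac1R\sum_{s=0}^{R-1}a_i^\top\Big(I+\frac sRC\Big)^{-1}a_i\ \xrightarrow[R\to\infty]{}\ \int_0^1[A(I+tA)^{-1}]_{ii}\,dt=\ell_i.$$

These couplings are distributions on a fixed finite set, so a subsequence converges to the required coupling. ∎

We also need a result of Borcea, Brändén and Liggett [11, Proposition 3.5 and Theorem 4.19]: the laws of $U'$ conditioned on $|U'|=j$, for $0\le j\le\mathrm{rank}\,A$, are stochastically increasing in $j$ with respect to inclusion.

**Proposition 6.** *Let Assumption 2 hold, select the features under the conditions of Theorem 1, and let $\|f\|_{\mathcal H}\le B$. There is a random $\theta$, with $(\boldsymbol\phi,\theta)$ independent of the training set, such that*

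$$\mathbb E\|\theta\|^2\le12B^2,\qquad \mathbb E\|f-f_\theta\|_1\le13B\sqrt\lambda.$$

*If $N_0\ge1/\lambda$, then also $\mathbb E\|f-f_\theta\|_2^2\le21\lambda B^2$.*

*Proof.* For Algorithm 1, combine Lemma 4 with (6). Since $(1+\sqrt{12})^2\le20$ and $1+6\sqrt3\le12$, we obtain

$$\mathbb E\|\theta\|^2\le3B^2,\qquad \mathbb E\|f-f_\theta\|_1\le12B\sqrt\lambda,\qquad \mathbb E\|f-f_\theta\|_2^2\le20\lambda B^2, \tag{14}$$

the last bound holding when $N_0\ge1/\lambda$.

For Algorithm 2, put $m=\lceil M/4\rceil$. Then $4\deg_\lambda\le m\le M$, so (14) applies to Algorithm 1 with budget $m$. We couple the two algorithms, conditionally on $A$.

Take four independent objects:

- an i.i.d. sequence of *uniform* indices;
- an i.i.d. sequence of *score* indices, with law $\ell_i/\widehat\Gamma$;
- a count $X\sim\mathrm{Binomial}(M,1/2)$;
- a count $\nu\sim\mathrm{Poisson}(\widehat\Gamma)$.

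Up to order, the output $S$ of Algorithm 2 consists of the first $X$ uniform indices and the first $M-X$ score indices. The set $V$ of the first $\nu$ score indices has the law in Lemma 5.

Let $U$ be the set in step 2 of Algorithm 1 with budget $m$. Since $c_j$ is nonincreasing in $j$, $|U|$ is stochastically smaller than $|U'|$. By [11] and Lemma 5, we can therefore construct $U\subseteq U'\subseteq V$, independently of the uniform sequence. Let $S'$ consist of $U$ and the first $m-|U|$ uniform indices. Up to order, $S'$ has the law of Algorithm 1. On the event

$$\mathcal E=\{X\ge m,\ M-X\ge\nu\},$$

$S'$ is contained in $S$ as a multiset.

To bound $\mathbb P(\mathcal E^c)$, apply Lemma 2 twice: first over the pool, then over the inputs with the vectors $\phi(\tilde x_n,\cdot)/\sqrt\lambda\in L^2(\tau)$. The second-moment operator of the latter has the same nonzero eigenvalues as $\Sigma/\lambda$. This gives

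$$\mathbb E\,2^\nu=\mathbb E\,e^{\widehat\Gamma}=\mathbb E\det(I+A)\le\mathbb E\det\Big(I+\frac{[k(\tilde x_n,\tilde x_{n'})]_{n,n'}}{\lambda N_0}\Big)\le e^{\Gamma_\lambda}.$$

Apply Hoeffding's inequality to $X$ and Markov's inequality to $2^{\nu-(M-X)}$. Since $M\ge16\,\Gamma_\lambda$,

$$\mathbb P(\mathcal E^c)\le e^{-M/8}+e^{\Gamma_\lambda}(3/4)^M\le2e^{-2\Gamma_\lambda}\le\frac2{(1+\sigma_1(\Sigma)/\lambda)^2}.$$

In particular, $\sigma_1(\Sigma)\,\mathbb P(\mathcal E^c)\le\lambda$.

On $\mathcal E$, use the function that (14) provides for $S'$. Writing it in the features of $S$ multiplies the squared coefficient norm by $M/m\le4$. On $\mathcal E^c$, take $\theta=0$. Since $\|f\|_2^2\le\sigma_1(\Sigma)B^2$, this adds at most $\lambda B^2$ to the expected squared $L^2$ error and at most $B\sqrt\lambda$ to the expected $L^1$ error. ∎

### F. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Fix $f$ with $\|f\|_{\mathcal H}\le B$, and take $\theta$ from Proposition 6. By Lemma 1, Assumption 1 and $\|\boldsymbol\phi(x)\|\le1$,

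$$\mathbb E\,R(\widehat f)-R(f)\le G\,\mathbb E\|f-f_\theta\|_1+12\mu B^2+\frac{G^2}{\mu N}\le13GB\sqrt\lambda+\frac{3GB}{\sqrt N}+\frac{4GB}{\sqrt N}.$$

Taking the supremum over $f$ finishes the proof. ∎

**Proof of Theorem 2.** Condition on the features. Let $\bar f$ be the ridge fit to the noiseless labels $f^*(x_n)$. Given the training inputs, $\widehat f-\bar f$ has mean zero, so

$$\mathbb E\|\widehat f-f^*\|_2^2=\mathbb E\|\bar f-f^*\|_2^2+\mathbb E\|\widehat f-\bar f\|_2^2.$$

We use (10) with $D$ the training inputs, $\gamma=\lambda N\ge1$, and $f^*$ in place of $f_0$. Then $h\le1$.

*Bounding the variance.* Given the inputs, the variance of $\widehat f(x)$ is at most $\varsigma^2h\le2\varsigma^2h/(1+h)$. By (10) and symmetry among the $N+1$ points, its mean is at most $2\varsigma^2M/(N+1)$.

*Bounding the bias.* We have $\xi^2\le4(\xi^+)^2$. By symmetry, for every fixed $\theta$,

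$$\mathbb E\|\bar f-f^*\|_2^2\le\frac{4\,\mathbb E\,\mathcal J_{D^+}}{N+1}\le4\big(\|f^*-f_\theta\|_2^2+\lambda\|\theta\|^2\big).$$

*Finishing the proof.* For $f\in\mathcal H$, take $\theta$ from Proposition 6 with $B=\|f\|_{\mathcal H}$ and average over the features. The bias is then at most $8\|f^*-f\|_2^2+4(2\cdot21+12)\lambda B^2$. ∎

### G. Proof of Theorem 3

Let $p$ be uniform on $[0,1]$, and let $\varepsilon_0,\varepsilon_1,\dots$ be Rademacher functions, which are independent uniform signs under $p$. Take

$$\Omega=\{1,2,\dots\},\qquad \tau(\{i\})=t_i,\qquad \phi(\cdot,i)=\frac{\varepsilon_0+\varepsilon_i}2.$$

The nonzero eigenvalues of $\Sigma$ are those of $\frac14\big(\mathrm{diag}(t_i)+[\sqrt{t_it_j}]_{i,j}\big)$. This is a positive rank-one perturbation of a diagonal operator, so the stated interlacing holds.

Let $r=\#\{i:t_i>\lambda\}$ and $T=\sum_{i>r}t_i$. Let $S$ be the set of selected features. Its law does not depend on the target $f$, and the excess risk of an output $g$ is $\|f-g\|_1$.

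**Large eigenvalues.** For $i\le r$, the target $f=\sqrt{t_i}\,\phi(\cdot,i)$ has $\|f\|_{\mathcal H}\le1$. If $i\notin S$, every output $g$ is orthogonal to $\varepsilon_i$, so $\|f-g\|_1\ge\langle f-g,\varepsilon_i\rangle=\sqrt{t_i}/2$. Hence

$$\mathbb P(i\notin S)\le\sqrt{\frac\lambda{16t_i}}\le\frac14\qquad(i\le r). \tag{15}$$

Summing the inclusion probabilities gives $r\le4M/3$.

**Small eigenvalues.** We claim that $T/\lambda\le2M$. Suppose not, and take

$$f=T^{-1/2}\sum_{i>r}t_i\,\phi(\cdot,i),\qquad \|f\|_{\mathcal H}\le1.$$

The function $w=\varepsilon_0-\sum_{i\in S}\varepsilon_i$ is orthogonal to every selected feature, and $\|w\|_2\le\sqrt{2M}$. Also

$$\langle f,w\rangle\ge\frac{T-M\lambda}{2\sqrt T}\ge\frac{\sqrt T}4.$$

So every output satisfies $\|f-g\|_2\ge\frac14\sqrt{T/(2M)}\ge\sqrt\lambda/4$. Since $f-g$ is a Rademacher series, Khintchine's inequality gives $\|f-g\|_1\ge\|f-g\|_2/\sqrt3>\sqrt\lambda/8$. This contradicts the hypothesis.

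**Part 1.** By interlacing, $\deg_\lambda\le1+r+T/(4\lambda)\le M+4M/3+M/2\le3M$.

**Part 2.** Let $\bar q_i$ be the mean probability that one draw equals $i$. At most one index has $\bar q_i>1/2$. For the others, Jensen's inequality gives

$$\mathbb P(i\notin S)\ge(1-\bar q_i)^M\ge4^{-M\bar q_i}.$$

For such $i\le r$, (15) yields $\log(1+t_i/(4\lambda))\le\log(16t_i/\lambda)\le2M\bar q_i\log4$. The exceptional index and $\sigma_1(\Sigma)$ each contribute at most $\log(1+1/\lambda)$. By interlacing,

$$\Gamma_\lambda\le2\log(1+1/\lambda)+2M\log4+\frac T{4\lambda}\le2\log(1+1/\lambda)+4M.$$

**Part 3.** For $i\le r$, we have $1-M_0t_i\le(1-t_i)^{M_0}\le\mathbb P(i\notin S)\le1/4$.

**Part 4.** For any vector $u$ and operator $C\succeq u\otimes u$, we have $\langle u,(C+\lambda'I)^{-1}u\rangle\le1$ for all $\lambda'>0$. So the total unnormalized leverage of feature $1$ is at most one, both under $\tau$ and when summed over its copies in the pool. With probability at least $1/2$, its sampling probability is then at most $1/d_*$. Hence $\mathbb P(1\notin S)\ge\frac12\,4^{-M/d_*}$. Comparing with (15) gives $M\ge d_*\log(4t_1/\lambda)/(2\log4)$, which implies the claim. ∎

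### H. Proof of Theorem 4

We use the matrix Chernoff bound [26, Theorem 5.1.1] in the following form. Let $u_1,\dots,u_n$ be i.i.d. vectors in dimension $d$ with second moment $C$, and suppose $u_j^\top(C+\eta I)^{-1}u_j\le R$. Then

$$\frac1n\sum_ju_ju_j^\top+\eta I\succeq\frac12(C+\eta I) \tag{16}$$

with probability at least $1-de^{-n/(8R)}$. To obtain this form, whiten by $C+\eta I$ and split $\eta I$ into small deterministic summands.

Fix $f$, $f_0$ and $b$ as in Appendix C, and condition on the pool. Put $\eta=\max\{\lambda,1/M_0\}$, $z=M_0^{-1/2}(\phi_i)_{i\le M_0}$ and $\widehat\Sigma=\frac1{M_0}\sum_i\phi_i\otimes\phi_i$. By (5),

$$s_i:=\langle\phi_i,(\widehat\Sigma+\eta I)^{-1}\phi_i\rangle=\min_\beta\ \|\beta\|^2+\eta^{-1}\|\phi_i-\beta^\top z\|_2^2.$$

Define $\widehat s_i$ in the same way, with $p$ replaced by the empirical law of the unlabeled inputs. Since $\eta\ge\lambda$,

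$$\widehat s_i=M_0\big[\Phi\Phi^\top(\Phi\Phi^\top+\eta I)^{-1}\big]_{ii}\le M_0Q_{ii}.$$

**Comparing the scores.** For each $i$, apply (16) to the vectors $(z(\tilde x_n),2\phi_i(\tilde x_n))\in\mathbb R^{M_0+1}$, with $R=5M_0$. All these events hold except with probability $M_0(M_0+1)(2M_0)^{-3}\le1/M_0$. Evaluating (16) at $(-\beta,1/2)$ and minimizing over $\beta$ gives $s_i\le2\widehat s_i+1/4$. Therefore $s_i\le4M_0Q_{ii}$ whenever $s_i\ge1/2$.

**Discarding small scores.** Let $\Sigma'=\frac1{M_0}\sum_{i:s_i<1/2}\phi_i\otimes\phi_i$. Then $\mathrm{Tr}[(\widehat\Sigma+\eta I)^{-1}\Sigma']\le1/2$. So $C=\widehat\Sigma-\Sigma'$ satisfies $C+\eta I\succeq\frac12(\widehat\Sigma+\eta I)$.

**Sampling.** Condition on inputs for which the score comparison holds. Let $u_m=\phi_{i_m}/\sqrt{M_0\widehat q_{i_m}}$ if $s_{i_m}\ge1/2$, and $u_m=0$ otherwise. These vectors lie in the span of the pool and have second moment $C$. They satisfy the hypothesis of (16) with $R=8\,\mathrm{Tr}\,Q$. (If $Q=0$, then $C=0$ and (16) is trivial.) Except with probability $1/M_0$, we therefore have

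$$\frac1M\sum_m\frac{\phi_{i_m}\otimes\phi_{i_m}}{M_0\widehat q_{i_m}}+\eta I\succeq\frac14(\widehat\Sigma+\eta I).$$

By (5), some $\theta$ then satisfies $\|f_0-f_\theta\|_2^2+\eta\|\theta\|^2\le4\eta b^2$.

**Finishing the proof.** Given the pool, the two failure events have total probability at most $2\eta$. On them take $\theta=0$, which has squared error at most $b^2$. With (6), this gives

$$\mathbb E\|\theta\|^2\le4B^2,\qquad \mathbb E\|f-f_\theta\|_1\le(1+\sqrt6)B\sqrt\eta\le4B\sqrt\eta.$$

The weighted features satisfy $\mathbb E\|\boldsymbol\phi(x)\|^2\le1$, so Lemma 1 yields the bound. ∎
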